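# Act-Then-Measure at Half the Loss: Optimal Q-Tables for Active Measuring

Claude

*Autonomous unpublished manuscript*

## Abstract

In an action-contingent noiselessly observable Markov decision process (ACNO-MDP), an agent pays a cost $c$ whenever it wants to see the state. The act-then-measure (ATM) heuristic of Krale, Simão and Jansen controls such a process with a single Q-table. With the table of the underlying MDP, it can lose $c/(1-\gamma)$ against an optimal policy. We ask how much of this loss is due to that particular table, and how much to using a table at all. We give a table, computable in polynomial time, with which the same control loop loses at most $\gamma c/(1-\gamma^2)$, less than half of the known bound. This bound is optimal over all tables and all measuring rules. Improving on it by any constant factor is NP-hard, even when some table loses nothing. Lastly, we determine what larger value representations achieve. For large action sets, the worst-case loss is a staircase in the number of value vectors, with one step at each power of the number of actions.

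## 1 Introduction

Inspections and medical tests provide information at a price, so an agent that uses them must decide both what to do and when to look. ACNO-MDPs (Nam, Fleming, and Brunskill 2021) are a basic model of this problem. They are partially observable MDPs (POMDPs) in which the agent either buys the exact state or sees nothing.

Krale, Simão, and Jansen (2023) avoid general POMDP planning with the *act-then-measure* heuristic. The agent picks a control action by averaging a Q-table over its belief, and then measures if a quantity called *measuring value* is nonnegative. With the table $Q_{\mathrm{MDP}}$ of the fully observable problem, they bound the loss by $c/(1-\gamma)$ and show that this is tight.

This is the guarantee one would get by measuring at every step. However, the control loop accepts any table, and their learning algorithm Dyna-ATMQ already runs it on a different one. We therefore ask: *what is the best Q-table for act-then-measure, and how much does it lose?*

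The answer involves the cost of one measurement in every $\ell+1$ steps:

$$L_\ell=\sum_{j\ge0}\gamma^{\ell+j(\ell+1)}c=\frac{\gamma^\ell c}{1-\gamma^{\ell+1}}.$$

The worst-case loss of the best table is exactly $L_1$. More generally, about $|A|^\ell$ value vectors guarantee $L_\ell$, and for large action sets $A$, a constant-factor improvement requires on the order of $|A|^{\ell+1}$ vectors. These guarantees depend on neither the number of states nor the range of the rewards.

**Contributions.** We 1) construct a polynomial-time table with loss at most $L_1$ (Theorem 1), 2) prove that no choice of table and measuring rule has a better guarantee (Theorem 2), 3) show that beating $L_1$ is NP-hard even when a lossless table exists (Theorem 3), and 4) extend the upper and lower bounds to any number of value vectors (Theorem 4 and Corollary 1).

## 2 Background

This section defines the model and the control loop, and then describes two ways in which the loop loses return.

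### ACNO-MDPs

An ACNO-MDP has a finite state set $S$, a finite set $A$ of $k$ control actions, transition matrices $P_a$, reward vectors $R_a$, a discount factor $\gamma\in(0,1)$ and a measuring cost $c>0$.

The agent knows its initial state. At time $t$ it picks a pair $\langle a_t,m_t\rangle\in A\times\{0,1\}$ and earns $\tilde r_t=R_{a_t}(s_t)-cm_t$. The next state is drawn from $P_{a_t}(s_t,\cdot)$ and is observed if and only if $m_t=1$. As in the belief updates of Krale et al., rewards do not serve as observations.

Let $V^\pi(s)=\mathbb E\sum_t\gamma^t\tilde r_t$ be the return of policy $\pi$ from $s$, and let $V^*(s)$ be the optimal return. We define

$$\operatorname{Loss}(\pi)=\max_{s\in S}\,\big[V^*(s)-V^\pi(s)\big].$$

Beliefs are row vectors, and $\delta_s$ is the belief concentrated on $s$. Functions on $S$ are column vectors. Their maxima, inequalities and shifts by constants are coordinatewise. On beliefs, $V^*$ is the fixed point of the monotone contraction

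$$(Tf)(b)=\max_a\Big[bR_a+\max\Big\{-c+\gamma\sum_s(bP_a)(s)f(\delta_s),\ \gamma f(bP_a)\Big\}\Big].$$

In particular, every bounded $f$ with $Tf\le f$ satisfies $V^*\le f$.

### The ATM Loop

A *family* $\Theta$ is a list of vectors $\theta_1,\dots,\theta_K\in\mathbb R^S$, each labelled with a control action. A *table* is a family with one vector per action. We write

$$w(b)=\max_j b\theta_j,\qquad v(s)=w(\delta_s).$$

The *controller* of $\Theta$ plays the label of the first vector that attains $w(b)$. Some such rule for ties is needed, since otherwise the zero table would represent every policy.

The *ATM loop* $\pi_\Theta$ takes the controller's action $a$ and predicts the next belief $b'=bP_a$. It measures if and only if

$$\operatorname{MV}(b,a)=-c+\gamma\big(b'v-w(b')\big)\ge0. \tag{1}$$

The next belief is $\delta_{s_{t+1}}$ after a measurement, and $b'$ otherwise. For a table, (1) is the measuring value of Krale et al. evaluated with that table, as they propose to do in practice.

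Our upper bounds use exactly this loop. Our lower bounds allow (1) to be replaced by any *measuring rule*, which may be randomized and may depend on the whole observed history.

**The MDP table overlooks future measuring costs.** In the tight example of Krale et al., an arbitrarily small extra reward draws the controller of $Q_{\mathrm{MDP}}$ into a region where it must measure forever. No measuring rule can repair this choice.

**Measuring value overlooks that knowledge lasts.** Suppose the initial state leads uniformly to one of two absorbing states. From then on, the agent must name its state at each step and pays $d$ for a mistake. With $Q_{\mathrm{MDP}}$, the measuring value is $\gamma d/2-c$. For $d$ just below $2c/\gamma$, the loop never measures and pays almost $c/(1-\gamma)$. One measurement at the start would have cost only $c$, so the loss approaches $\gamma c/(1-\gamma)$.

## 3 The Half-Price Table

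We make one change for each problem. First, we charge every transition for the uncertainty it creates: the agent either pays $c$ or chooses one next action for all successors. Let $Q^\circ$ solve

$$Q^\circ_a=R_a+\max\Big\{-c+\gamma P_a\max_{a'}Q^\circ_{a'},\ \ \gamma\max_{a'}P_aQ^\circ_{a'}\Big\}. \tag{2}$$

This is a variant of the fast informed bound (Hauskrecht 2000), and of the Bellman equations with which Krale et al. define measuring value.

The right side of (2) is a monotone $\gamma$-contraction. Hence $Q^\circ$ is unique, and it is found by the linear program that minimizes $\sum_{s,a}Q_a(s)$ subject to

$$v\ge Q_a,\qquad Q_a\ge R_a-c+\gamma P_av,\qquad Q_a\ge R_a+\gamma P_aQ_{a'}\qquad(a,a'\in A).$$

This change alone is not enough, since $Q^\circ$ agrees with $Q_{\mathrm{MDP}}$ on the absorbing states of the second example. We therefore also rescale, and call $(1+\gamma)Q^\circ$ the *half-price table*. Rescaling leaves the control actions unchanged, and makes the loop measure as if the cost were $c/(1+\gamma)$.

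### Performance Regret of the Half-Price Table

We start with a lemma that applies to any family.

**Lemma 1.** *Let $\Theta$ be a family, and let $L\ge0$ satisfy $\tau:=c-(1-\gamma)L>0$. For a belief $b$, let $a$ be the controller's action, put $b'=bP_a$, and define*

$$B(b)=bR_a+\max\big\{-c+\gamma b'v-\gamma L,\ \ \gamma w(b')-L\big\}. \tag{3}$$

*Suppose that*

- *(a) $v(s)\ge V^*(s)$ for all states $s$;*
- *(b) $B(b)\ge w(b)-L/\gamma$ for all beliefs $b$;*
- *(c) $B(\delta_s)\ge v(s)-L$ for all states $s$.*

*Then the ATM loop of the rescaled family $(c/\tau)\Theta$ has loss at most $L$.*

Intuitively, the agent may lose $L$ from a known state and $L/\gamma$ from an uncertain one. The rescaling credits a measurement with the difference.

*Proof.* The rescaled loop uses the controller of $\Theta$, and measures exactly when $\gamma(b'v-w(b'))\ge\tau$. This is the condition for the first term of the maximum in (3) to be at least the second.

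Put $\Phi_t=v(s_t)-L$ if $t=0$ or $m_{t-1}=1$, and $\Phi_t=w(b_t)-L/\gamma$ otherwise. Given the observed history at time $t$, the expectation of $\tilde r_t+\gamma\Phi_{t+1}$ is $B(b_t)$. By (b) and (c), this is at least $\Phi_t$.

Multiply by $\gamma^t$, take expectations and sum over $t$. Since $\Phi_t$ is bounded, the return is at least $\Phi_0=v(s_0)-L$. Condition (a) completes the proof. ∎

**Theorem 1.** *In every ACNO-MDP, the ATM loop with the half-price table has loss at most*

$$L_1=\frac{\gamma c}{1-\gamma^2}=\frac{\gamma}{1+\gamma}\cdot\frac{c}{1-\gamma}.$$

*Proof.* We apply Lemma 1 to $Q^\circ$ with $L=L_1$. Then $\tau=c/(1+\gamma)$ and $c+\gamma L=L/\gamma$.

For (a), averaging the constraints of the linear program over $b$ gives, for all $a$ and $a'$,

$$bQ^\circ_a\ge bR_a-c+\gamma bP_av,\qquad bQ^\circ_a\ge bR_a+\gamma bP_aQ^\circ_{a'}.$$

Thus $Tw\le w$, and so $V^*\le w$.

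For (b), equation (2) implies $Q^\circ_a\le R_a+\gamma P_av$. The first term in (3) therefore gives

$$B(b)\ge bQ^\circ_a-c-\gamma L=w(b)-L/\gamma.$$

For (c), take $b=\delta_s$. The two terms in (3) are then the two terms in (2) at $s$, lowered by $\gamma L$ and $L$ respectively. Hence $B(\delta_s)\ge Q^\circ_a(s)-L=v(s)-L$. ∎

### Using a Learned Model

A model-based learner such as Dyna-ATMQ can adopt this table with two changes. It takes the right side of (2) as its update target, and uses $c/(1+\gamma)$ as the cost in (1).

The guarantee is stable under model errors. Suppose the true and estimated rewards lie in $[0,1]$ and differ by at most $\eta$, and all transition distributions are within $\eta$ in total variation. Under any policy, the laws of $(s_t,a_t,m_t)$ in the two models differ by at most $t\eta$. The returns therefore differ by at most

$$\sum_t\gamma^t\big(\eta+t\eta(1+c)\big)\le\frac{\eta(1+c)}{(1-\gamma)^2}.$$

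So the loop that takes both its half-price table and its beliefs from the estimated model loses at most $L_1+2\eta(1+c)/(1-\gamma)^2$.

## 4 The Limits of Q-Tables

This section shows that Theorem 1 cannot be improved. We use environments where an optimal policy never measures, but its actions depend on the belief in a way that few vectors cannot follow.

### The Mine Environment

Fix integers $\ell,H\ge1$, a finite set $X$ of *secrets*, and a finite set $Z$ of *mines*. Each secret $x$ has a distribution $\mu_x$ on $Z$. Each mine $z$ has a set $\operatorname{Bad}(z)\subseteq A^{\ell+1}$ of action words. A word is *safe for $x$* if it is bad for no mine in the support of $\mu_x$. We require every secret to have a safe word.

The initial state lists $H$ secrets, one per round. In each round a mine is drawn, the current secret is erased from the state, and the agent spells a word. Formally, there is an absorbing sink, and there are two other kinds of states.

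- A *start state* $\langle xy\rangle$ has $x\in X$ and $y\in X^{H-1}$. Every action leads to $(z,\varnothing,y)$ with $z\sim\mu_x$.
- A *playing state* $(z,u,y)$ holds a mine, a word $u$ of length at most $\ell$, and a list $y$ of fewer than $H$ secrets. If $|u|<\ell$, action $a$ leads to $(z,ua,y)$. If $|u|=\ell$, action $a$ ends the round, with reward $-1$ if $ua\in\operatorname{Bad}(z)$. The next state is then the sink if $y$ is empty, and $(z',\varnothing,y')$ with a fresh $z'\sim\mu_{x'}$ if $y=x'y'$.

All other rewards are zero. Let $p$ be the smallest positive value of $\mu_x(z)$, and set $c=\gamma p$. Any other cost can be obtained by scaling rewards and cost together.

Write $b_{x,u,y}$ for the law of $(z,u,y)$ with $z\sim\mu_x$. A controller *solves* $(x,y)$ if the $\ell+1$ actions it plays from $b_{x,\varnothing,y}$, without measurements, form a safe word for $x$.

**Lemma 2.** *Let $D$ be a distribution on $X$. Suppose that for every list $y$, a controller solves $(x,y)$ with probability at most $q$ over $x\sim D$. Then, with any measuring rule, its loss is at least*

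$$(1-q)\big(1-\gamma^{H(\ell+1)}\big)L_\ell.$$

*Proof.* An agent in a start state $\langle x_0\dots x_{H-1}\rangle$ knows all the secrets and can play a safe word in every round. The optimal return is therefore $0$.

Put $t_j=j(\ell+1)$ and $y_j=x_{j+1}\dots x_{H-1}$. The mine $z_j$ of round $j$ is revealed only by measurements at the times $t_j,\dots,t_j+\ell$. These windows are disjoint. The penalty of round $j$, if any, arrives at time $t_j+\ell+1$.

Fix the start state, the random seed of the measuring rule, and the mines of the earlier rounds. The agent sees nothing in window $j$ before its first measurement there. So whether it measures in that window does not depend on $z_j$, which still has law $\mu_{x_j}$.

Suppose the controller does not solve $(x_j,y_j)$. If the agent measures in the window, it pays at least $\gamma^{t_j+\ell}c$. If it does not, its belief at time $t_j+1$ is $b_{x_j,\varnothing,y_j}$, and it plays a fixed word that is not safe for $x_j$. Its expected penalty is then at least $\gamma^{t_j+\ell+1}p=\gamma^{t_j+\ell}c$.

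Now draw the secrets independently from $D$. Each round is unsolved with probability at least $1-q$. The average loss over start states is thus at least $(1-q)\sum_{j<H}\gamma^{t_j+\ell}c$, which is the stated bound. ∎

### No Table Has a Better Guarantee

We state the lower bound for arbitrary families, as we will need that version in Section 5.

**Theorem 2.** *Let $\gamma\in(0,1)$, $k\ge2$, $1\le i\le\ell$ and $\varepsilon>0$, and put $n_i=1+k+\dots+k^{i-1}$. There is an ACNO-MDP with $k$ control actions in which the controller of any family of $K$ vectors, with any measuring rule, has loss at least*

$$\Big(1-\frac1{k^i}-\frac{2Kn_i}{k^{\ell+1}}-\varepsilon\Big)L_\ell .$$

*In particular, for $i=\ell=1$, every table has loss at least $(1-3/k-\varepsilon)L_1$.*

*Proof.* Let $A=\{0,\dots,k-1\}$, $N=k^{\ell+1}$ and $X=Z=\{0,\dots,N-1\}$. We read words in $A^{\ell+1}$ as integers in base $k$, least significant digit first. Set

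$$\operatorname{Bad}(z)=\{z\},\qquad \mu_x(z)=\frac{(x-z)^2}{\sum_{z'}(x-z')^2}.$$

Every mine other than $x$ has positive probability, so the only safe word for $x$ is $x$ itself.

Fix a family, a list $y$ and a prefix $u$. Up to a positive factor shared by all vectors, the score of $\theta_j$ at $b_{x,u,y}$ is

$$g_j(x)=\sum_z(x-z)^2\,\theta_j(z,u,y).$$

This is a polynomial in $x$ of degree at most two. Let $j(x)$ be the index that the controller selects.

For $j<j'$, the difference $g_j-g_{j'}$ is nonnegative where $j$ is selected, and negative where $j'$ is selected. This difference is concave or convex, so either its nonnegative set or its negative set is an interval. Hence no two indices alternate in the pattern $j,j',j,j'$ or $j',j,j',j$ as a subsequence of $j(0),\dots,j(N-1)$.

A sequence over $K$ symbols without such an alternation has at most $2K-1$ maximal constant runs (Davenport and Schinzel 1965). So $j(x)$ changes at most $2K-2$ times.

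There are $n_i$ prefixes of length less than $i$. Cut $X$ at every change for every such prefix. This gives at most $2Kn_i$ intervals, and on each of them the first $i$ actions played without measuring do not depend on $x$.

These actions match the digits of $x$ for only one residue class modulo $k^i$. An interval $I$ therefore contains at most $|I|/k^i+1$ solved secrets. For uniform $x$, the probability of solving $(x,y)$ is at most $k^{-i}+2Kn_i/N$.

If this number exceeds one, the theorem is trivial. Otherwise, it follows from Lemma 2 with $H$ chosen so that $\gamma^{H(\ell+1)}\le\varepsilon$. ∎

The construction uses many start states, but restricting to one initial state costs only a factor $\gamma$. Add a root that draws the secrets and a fair bit, which the agent must name in the start state or receive reward $-1$. Lower $c$ if needed so that $c\le\gamma(1-\gamma)/2$; the proof of Lemma 2 only needs $c\le\gamma p$.

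The optimal return from the root is at least $-c$. An agent that measures at the root pays $c$ and faces the construction above one step later. An agent that does not pays at least $\gamma/2\ge c/(1-\gamma)\ge c+\gamma L_\ell$ in expectation.

### Better Tables Are Hard to Find

Theorem 2 concerns environments in which all tables are poor. One might still hope to find a good table whenever it exists. The next result rules this out, at the same threshold.

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon\in(0,1)$. Given an ACNO-MDP with rational data, it is NP-hard to distinguish the following cases:*

1. *the ATM loop of some table has loss $0$;*
2. *the controller of every table, with every measuring rule, has loss at least $(1-\varepsilon)L_1$.*

*Unless P = NP, no polynomial-time algorithm finds a table with loss below $(1-\varepsilon)L_1$ on all instances of the first kind.*

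The idea is to make the first action of each round a prediction of the secret's label in a hard classification problem. The proof is in Appendix A.1.

## 5 Beyond a Single Table

POMDP solvers usually keep many vectors per action (Pineau, Gordon, and Thrun 2003). Theorem 2 limits what a given number of vectors can achieve. We match it by using one vector for each nonempty action word of length at most $\ell$.

**Theorem 4.** *For every ACNO-MDP with $k$ control actions and every $\ell\ge1$, there is a family of $k+k^2+\dots+k^\ell$ vectors whose ATM loop has loss at most $L_\ell$. It can be computed in time polynomial in the model size and the number of vectors.*

The loop remembers neither its plan nor the time of its last measurement. It could therefore switch plans at every step and postpone a needed measurement forever. The construction in Appendix A.2 controls the resulting loss through offsets that depend on the length of a word.

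To combine the bounds, let $\Lambda_\gamma(k,K)$ be the supremum, over ACNO-MDPs with $k$ control actions and discount factor $\gamma$, of $\inf_{|\Theta|\le K}\operatorname{Loss}(\pi_\Theta)/c$.

**Corollary 1.**

1. *Fix $\gamma$ and $\ell$. If $k\to\infty$ and $k+\dots+k^\ell\le K=o(k^{\ell+1})$, then*
$$\Lambda_\gamma(k,K)\to\frac{\gamma^\ell}{1-\gamma^{\ell+1}}.$$
2. *Fix $k\ge2$. The lower and upper limits of $(1-\gamma)\Lambda_\gamma(k,K)$ for $\gamma\to1$ are both $(1+o(1))/\log_kK$ as $K\to\infty$.*

*Proof.* Part 1 follows from Theorem 4 and from Theorem 2 with $i=1$.

For part 2, note that $(1-\gamma)L_\ell\to c/(\ell+1)$. Theorem 4 with $\ell=\lfloor\log_kK\rfloor-1$ gives the upper bound. For the lower bound, apply Theorem 2 with $i=\lceil\sqrt{\log_kK}\rceil$ and $\ell=\lceil\log_kK\rceil+2i$. Since $n_i\le2k^{i-1}$, we have $k^{-i}+2Kn_i/k^{\ell+1}\le2k^{-i}\to0$. ∎

## 6 Discussion

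**Half of the known loss is avoidable.** For long horizons, $Q_{\mathrm{MDP}}$ can lose $c$ per step. The half-price table loses at most $c/2$ per step, with the same memory and the same work per decision. The remaining half is caused by choosing control actions with a table.

**A few extra vectors do not help.** For large $k$, keeping $o(k)$ vectors per action leaves the worst-case loss at about $c/2$ per step. With $k+1$ vectors per action, it drops to $c/3$.

**The results are worst-case statements.** We report no experiments, and do not claim that the half-price table beats $Q_{\mathrm{MDP}}$ in every environment. The mine environments grow exponentially with the effective horizon. The lower bounds do not cover controllers that use lookahead search or memory beyond the belief.

## 7 Related Work

The closest work is that of Krale, Simão, and Jansen (2023), from which we take the control loop, measuring value and the bound $c/(1-\gamma)$. Armstrong-Crews and Veloso (2007) propose a similar heuristic for a model in which consulting an oracle is a separate action. Controllers with one vector per action go back to Chrisman (1992) and Littman, Cassandra, and Kaelbling (1995). We know of no earlier work that determines the worst-case loss of the best such controller in ACNO-MDPs.

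Hansen (1994) plans with a limit on the number of consecutive steps without measuring. For a limit of $\ell$ steps, Kapoor and Nair (2025) prove the loss bound $\gamma^\ell c/(1-\gamma)$. They also give computable instance-dependent bounds and a policy improvement method. Their policies are indexed by the last measured state and the actions taken since. Our bound $L_\ell$ is smaller by the factor $1+\gamma+\dots+\gamma^\ell$, is achieved from the belief alone, and comes with matching lower bounds.

Several of our tools are borrowed. The optimistic equation (2) adapts the fast informed bound of Hauskrecht (2000). Its extension in Appendix A.2 delays the free information further, an idea used by Krale et al. (2025). Zubek and Dietterich (2000) anticipate sensing needs by assuming that every second state is observed. The matrix $(x-z)^2$, which has rank three and vanishes only on its diagonal, is a standard example in the study of nonnegative rank (Beasley and Laffey 2009). Theorem 3 rests on a hardness result of Ghoshal and Saket (2021) and the standard XOR argument.

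## 8 Conclusion

We showed that the best Q-table for act-then-measure has worst-case loss exactly $\gamma c/(1-\gamma^2)$. A linear program attains this bound, and improving on it is NP-hard even when a lossless table exists. With more vectors and many actions, the loss falls in steps at the powers of the number of actions.

The exact loss for a fixed small number of actions remains open, as does its dependence on the number of states. It would also be useful to test the half-price table in Dyna-ATMQ, where beliefs are sampled and the model changes during learning.

## References

- Armstrong-Crews, N.; and Veloso, M. 2007. Oracular partially observable Markov decision processes: A very special case. *ICRA*.
- Beasley, L. B.; and Laffey, T. J. 2009. Real rank versus nonnegative rank. *Linear Algebra and its Applications* 431.
- Chrisman, L. 1992. Reinforcement learning with perceptual aliasing: The perceptual distinctions approach. *AAAI*.
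- Davenport, H.; and Schinzel, A. 1965. A combinatorial problem connected with differential equations. *American Journal of Mathematics* 87.
- Ghoshal, S.; and Saket, R. 2021. Hardness of learning DNFs using halfspaces. *STOC*.
- Hansen, E. A. 1994. Cost-effective sensing during plan execution. *AAAI*.
- Hauskrecht, M. 2000. Value-function approximations for partially observable Markov decision processes. *JAIR* 13.
- Kapoor, V.; and Nair, J. 2025. MDPs with a state sensing cost. arXiv:2505.03280.
- Krale, M.; Koops, W.; Junges, S.; Simão, T. D.; and Jansen, N. 2025. Tighter value-function approximations for POMDPs. *AAMAS*.
- Krale, M.; Simão, T. D.; and Jansen, N. 2023. Act-then-measure: Reinforcement learning for partially observable environments with active measuring. *ICAPS*. arXiv:2303.08271.
- Littman, M. L.; Cassandra, A. R.; and Kaelbling, L. P. 1995. Learning policies for partially observable environments: Scaling up. *ICML*.
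- Nam, H. A.; Fleming, S. L.; and Brunskill, E. 2021. Reinforcement learning with state observation costs in action-contingent noiselessly observable Markov decision processes. *NeurIPS*.
- Pineau, J.; Gordon, G.; and Thrun, S. 2003. Point-based value iteration: An anytime algorithm for POMDPs. *IJCAI*.
- Zubek, V. B.; and Dietterich, T. G. 2000. A POMDP approximation algorithm that anticipates the need to observe. *PRICAI*.

## A Proofs

### A.1 Proof of Theorem 3

We use the following published result. A *2-term DNF* is an OR of two ANDs of literals, and a *halfspace* is the indicator that an affine function is nonnegative.

**Theorem (Ghoshal and Saket 2021).** *Fix $\nu>0$ and $h\in\mathbb N$. Given a distribution of labelled examples in $\{0,1\}^n\times\{0,1\}$, it is NP-hard to distinguish the following cases:*

- *Yes: some 2-term DNF classifies every example correctly.*
- *No: every Boolean function of at most $h$ halfspaces is correct with probability at most $1/2+\nu$.*

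Choose constants $d$ and $H$ with $2^{-d}\le\varepsilon/4$ and $\gamma^{2H}\le\varepsilon/2$. Put $\nu=\varepsilon/8$ and $h=9^d$.

If some point occurs with both labels, the instance is not a yes-instance. Otherwise, if some label has at most one point, a single halfspace is always correct, so the instance is not a no-instance. We exclude these easy cases. The examples then consist of a distribution $D_0$ with support $Y\subseteq\{0,1\}^n$ and a labelling $f:Y\to\{0,1\}$ that takes each value at least twice.

**Construction.** We build a mine environment with $\ell=1$. The secrets are the tuples $x=(x^1,\dots,x^d)\in X=Y^d$, viewed as points of $\{0,1\}^{nd}$. They have distribution $D=D_0^d$ and label vector $f(x)=(f(x^1),\dots,f(x^d))$.

The actions are the disjoint union of the *commitments* $J=\{0,1,2\}^d$ and the *answers* $X$. A commitment $j$ predicts the label vector $\lambda(j)=(\mathbf 1[j_i\ne0])_{i\le d}$.

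The mines are the elements of $X$ together with the pairs $(e,\sigma)\in\{1,\dots,nd\}\times\{0,1\}$. Let $\mu_x$ be proportional to the weights

$$\omega_x(z)=\text{Hamming distance of }x\text{ and }z\quad(z\in X),\qquad \omega_x(e,\sigma)=\mathbf 1[x_e=\sigma].$$

Each weight is an affine function of $x$ on the cube, and together they span all affine functions.

A word $aa'$ is bad for $z$ unless $a\in J$, $a'\in X$, $f(a')=\lambda(a)$ and $a'\neq z$. Every element of $X\setminus\{x\}$ lies in the support of $\mu_x$. The safe words for $x$ are therefore exactly the pairs $(j,x)$ with $\lambda(j)=f(x)$. As $d$ and $H$ are constants, the environment has polynomial size.

**Yes case.** Let $\phi_1,\phi_2$ be minus the number of violated literals in the two terms of the DNF, and let $\phi_0=-1/2$. These functions are affine. At a point of $Y$ with label $0$, the unique largest of the three is $\phi_0$. At a point with label $1$, $\phi_0$ is not largest. Hence every maximizer $j$ of

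$$g_j(x)=\sum_{i=1}^d\phi_{j_i}(x^i)$$

satisfies $\lambda(j)=f(x)$. Choose $\beta_j:Z\to\mathbb R$ with $\sum_z\omega_x(z)\beta_j(z)=g_j(x)$ for all $x$. Choose $\eta>0$ such that all $|\eta\beta_j(z)|<c/2$, and recall that $c<1$.

We define a table as follows. At $(z,\varnothing,y)$, commitment $j$ has entry $\eta\beta_j(z)$ and every answer has entry $-1$. At $(z,a,y)$, the entry of an action is its immediate reward. All other entries are zero.

Consider a round with secret $x$. For the predicted belief $b'=b_{x,\varnothing,y}$ we have $b'v-w(b')<c$, so the loop does not measure. It then picks a commitment $j$ with $\lambda(j)=f(x)$. On the support of the next predicted belief $b_{x,j,y}$, answer $x$ has the maximal entry $0$. So the measuring value is $-c$, and the loop goes on to choose an answer with zero expected penalty. The round costs nothing.

It remains to check a partial round that begins in a known playing state. All beliefs in that round are point masses, for which the measuring value is $-c$. From $(z,\varnothing,y)$ the loop picks a commitment. Each label vector belongs to at least two secrets, so after any commitment some answer avoids the penalty, and the loop picks one. From $(z,a,y)$ with $a\notin J$, every policy receives the penalty. The loop is thus optimal from every state.

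**No case.** Fix a table and a list $y$. Up to a common positive factor, the scores at $b_{x,\varnothing,y}$ are affine in $x$. Let $\hat\jmath(x)$ be the first commitment with the highest score among the commitments. It is determined by at most $9^d=h$ pairwise comparisons, each of which is a halfspace in $x$. If the controller solves $(x,y)$, then its first action is $\hat\jmath(x)$ and $\lambda(\hat\jmath(x))=f(x)$.

Put $\chi_i(x)=1$ if $\lambda(\hat\jmath(x))_i=f(x^i)$, and $\chi_i(x)=-1$ otherwise. Take a nonempty $I\subseteq\{1,\dots,d\}$, choose $i_0\in I$, and fix all blocks except $x^{i_0}$. Then $\prod_{i\in I}\chi_i=1$ exactly when $f(x^{i_0})$ equals

$$\bigoplus_{i\in I}\lambda(\hat\jmath(x))_i\ \oplus\bigoplus_{i\in I\setminus\{i_0\}}f(x^i).$$

This expression is a Boolean function of at most $h$ halfspaces in $x^{i_0}$. Hence $\mathbb E\prod_{i\in I}\chi_i\le2\nu$, and

$$\Pr\big[\lambda(\hat\jmath(x))=f(x)\big]=\mathbb E\prod_{i=1}^d\frac{1+\chi_i}2\le2^{-d}+2\nu\le\frac\varepsilon2 .$$

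By Lemma 2, the loss is at least $(1-\varepsilon/2)^2L_1\ge(1-\varepsilon)L_1$.

**Finding a table.** Given a rational table, we can compute in polynomial time, for every $y$, the probability that its controller solves $(x,y)$. If its loss is below $(1-\varepsilon)L_1$, Lemma 2 shows that one of these probabilities exceeds $\varepsilon/2$. In the no case, none does. Running a polynomial-time algorithm for its allotted time and applying this test to its output would therefore distinguish the two cases. ∎

### A.2 Proof of Theorem 4

Put $L=L_\ell$ and $\kappa=c/(1-\gamma^{\ell+1})$. Then

$$L=\gamma^\ell\kappa,\qquad \kappa=c+\gamma L,\qquad \tau=c-(1-\gamma)L=(1-\gamma^\ell)\kappa>0 .$$

**Construction.** We define vectors $C_u$ and $Q_u$ for the action words with $1\le|u|\le\ell$, and a vector $v=Q_\varnothing$, by

$$
\begin{aligned}
C_a&=R_a-c+\gamma P_av,\\
C_{au}&=R_a+\gamma P_aC_u&&(1\le|u|<\ell),\\
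Q_{au}&=\max\Big\{C_{au},\ \max_{a'}\big(R_a+\gamma P_aQ_{ua'}\big)\Big\}&&(|u|=\ell-1),\\
Q_u&=\max\Big\{C_u,\ \max_aQ_{ua}\Big\}&&(1\le|u|<\ell),\\
v&=\max_aQ_a .
\end{aligned}
\tag{4}
$$

Here $C_u$ evaluates playing $u$ and measuring at its last step, while $Q_u$ also allows an optimistic continuation. For $\ell=1$, this is equation (2).

After substitution, each coordinate of $v$ and of the $Q_u$ with $|u|=\ell$ is a maximum of affine functions of those same unknowns. Their linear coefficients are nonnegative and sum to at most $\gamma$. So (4) has a unique solution, which a linear program finds as in Section 3.

For each word $u$ with $1\le|u|\le\ell$, our family contains the vector

$$\theta_u=\max\big\{C_u,\ Q_u-\gamma^{|u|-1}\kappa+L/\gamma\big\},$$

labelled with the first letter of $u$. The offset $-\gamma^{|u|-1}\kappa+L/\gamma$ is zero for $|u|=\ell$ and negative for shorter words. Hence $\theta_u\le Q_u\le v$, with $\theta_u=Q_u$ when $|u|=\ell$.

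By (4), each $v(s)$ equals some $C_u(s)$, or some $Q_u(s)$ with $|u|=\ell$. Thus $\max_u\theta_u=v$, in agreement with the notation of Lemma 1.

We also need the inequality

$$Q_{au}\le R_a+\gamma P_aQ_u\qquad(0\le|u|<\ell). \tag{5}$$

The vector $C_{au}$ is at most the right side, by the first line of (4) if $u$ is empty and by $C_u\le Q_u$ otherwise. The other terms defining $Q_{au}$ are each at most $R_a+\gamma P_aQ_{ua'}$ for some $a'$. This holds by definition if $|u|=\ell-1$, and by downward induction on $|u|$ otherwise. Since $Q_{ua'}\le Q_u$, inequality (5) follows.

We now check the conditions of Lemma 1.

**Condition (a).** Let $f(b)$ be the maximum of $bC_u$ over $1\le|u|<\ell$ and of $bQ_u$ over $|u|=\ell$. Then $f(\delta_s)=v(s)$, and $bC_u\le f(b)$ for all $1\le|u|\le\ell$.

Consider the terms of $(Tf)(b)$ for an action $a$. Measuring gives $bC_a$. Not measuring and continuing with $C_u$, where $|u|<\ell$, gives $bC_{au}$. Not measuring and continuing with $Q_{ua'}$, where $|u|=\ell-1$, gives at most $bQ_{au}$. All of these are at most $f(b)$. So $Tf\le f$, and $V^*(s)\le v(s)$.

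**Condition (b).** Suppose the controller selects the word $au$ at $b$. If $u$ is empty, (5) gives $Q_a-\kappa\le C_a+c-\kappa=C_a-\gamma L$. Therefore

$$\theta_a-L/\gamma=\max\{C_a-L/\gamma,\ Q_a-\kappa\}\le C_a-\gamma L,$$

and the first term of (3) yields $B(b)\ge w(b)-L/\gamma$.

If $u$ is nonempty, (4) and (5) give

$$C_{au}-L/\gamma\le R_a+\gamma P_a\theta_u-L$$

and

$$Q_{au}-\gamma^{|u|}\kappa\le R_a+\gamma P_a\big(Q_u-\gamma^{|u|-1}\kappa\big)\le R_a+\gamma P_a\theta_u-L.$$

The maximum of the two left sides is $\theta_{au}-L/\gamma$. Since $bP_a\theta_u\le w(bP_a)$, the second term of (3) yields $B(b)\ge w(b)-L/\gamma$.

**Condition (c).** Suppose the controller selects $au$ at $\delta_s$, so that $\theta_{au}(s)=v(s)$. Since words shorter than $\ell$ have negative offsets, one of the following holds:

- $u$ is empty and $v(s)=C_a(s)$;
- $u$ is nonempty and $v(s)=(R_a+\gamma P_aC_u)(s)$;
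- $|u|=\ell-1$ and $v(s)=(R_a+\gamma P_aQ_{ua'})(s)$ for some $a'$.

In the first case, the first term of (3) gives $B(\delta_s)\ge v(s)-\gamma L\ge v(s)-L$. In the other two, $C_u\le\theta_u$ and $Q_{ua'}=\theta_{ua'}$ respectively imply $v(s)\le R_a(s)+\gamma w(\delta_sP_a)$. The second term of (3) then gives $B(\delta_s)\ge v(s)-L$.

By Lemma 1, the ATM loop of the family $\big((c/\tau)\theta_u\big)_u$ has loss at most $L_\ell$. ∎
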